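\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\title{A Short Proof of the Broadcast Rate Bounds for Index Coding with Symmetric and Consecutive Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In index coding with symmetric and consecutive interference, $K$ messages lie on a circle and each is wanted by one receiver. That receiver knows all the other messages except for a block of $D$ ahead and a block of $U$ behind, each separated from the wanted message by $m$ known ones. Here $D\geq 1$, $0\leq U\leq D$, $m\geq 0$ and $U+D+2m<K$. Vaddi and Rajan showed that the broadcast rate lies between $1+\frac{D+m}{m+1}$ and $1+\frac{D+m+a/b}{m+1}$ whenever the integers $a\geq 0$ and $b\geq 1$ satisfy $\gcd(bK,b(D+2m+1)+a)\geq b(U+2m+1)$. The second rate is attained over every field by an explicit $b(m+1)$-dimensional vector linear code. We give a short, self-contained proof of this theorem, for the same parameters and the same code. The lower bound, which covers nonlinear codes, comes from comparing slopes of one concave sequence. The code is verified by one inequality on row indices and a known lemma on adjacent rows, whose brief proof is included.
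\end{abstract}

\section{Introduction and Background}
\label{sec:intro}
\IEEEPARstart{I}{n} a single unicast index coding problem (SUICP), a transmitter holds messages $x_0,\ldots,x_{K-1}$ from a finite alphabet $\mathcal{A}$ with at least two elements. Receiver $R_k$ wants $x_k$ and has some of the other messages as side-information. An index code maps the messages to a codeword $c$ in a finite set $\mathcal{A}_P$, so that every receiver can recover its message from $c$ and its side-information. The rate of the code is $\log|\mathcal{A}_P|/\log|\mathcal{A}|$. The model goes back to Birk and Kol \cite{BK}; see also \cite{BBJK}.

Let $\beta_t$ be the least number of codeword bits that suffices for $t$-bit messages, with nonlinear codes allowed. The \emph{broadcast rate} \cite{BKL} is $\beta=\inf_t\beta_t/t$, and the \emph{capacity} is $C=1/\beta$.

Write $[i:j]=\{i,\ldots,j\}$, which is empty if $j<i$, and read message indices modulo $K$. In the SUICP with symmetric and consecutive interference, SUICP(SCI), receiver $R_k$ knows every message except $x_k$ and those indexed by
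\begin{equation}
\label{eq:int}
\begin{split}
\mathcal{I}_k={}&[k-m-U:k-m-1]\\
&\cup[k+m+1:k+m+D].
\end{split}
\end{equation}
Throughout the paper the parameters are integers with
\begin{equation}
\label{eq:range}
\begin{gathered}
D\geq 1,\qquad 0\leq U\leq D,\qquad m\geq 0,\\
U+D+2m<K.
\end{gathered}
\end{equation}
The case $m=0$ is known as symmetric neighboring interference, SUICP(SNI). Cyclic problems of this kind arise in topological interference management \cite{Jafar}.

Vaddi and Rajan \cite{VR} bounded the broadcast rate of SUICP(SCI) on both sides. Their lower bound adapts the dimension counting of Maleki, Cadambe and Jafar \cite{MCJ}. Their upper bound passes through an auxiliary SUICP(SNI) and the codes of \cite{VRnear}, which rest on the case analysis in \cite[Appendix B]{VRcap}. They later gave a shorter treatment of SUICP(SNI) by splitting the message symbols into residue classes \cite{VRpart}. The purpose of this paper is a simpler proof of the result of \cite{VR}, stated below as Theorem~\ref{thm:main}.

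\subsection{AIR matrices}
Let $\mathbf{I}_n$ be the $n\times n$ identity matrix. For positive integers $n$ and $N$, define
\begin{equation}
\label{eq:air}
\mathbf{L}_{n\times N}=
\begin{cases}
\ \mathbf{I}_n & \text{if } n=N,\\[3pt]
\begin{bmatrix}\mathbf{I}_N\\ \mathbf{L}_{(n-N)\times N}\end{bmatrix} & \text{if } n>N,\\[10pt]
\begin{bmatrix}\mathbf{I}_n & \mathbf{L}_{n\times (N-n)}\end{bmatrix} & \text{if } n<N.
\end{cases}
\end{equation}
Thus Euclid's algorithm cuts the rectangle into squares, and each square holds an identity matrix. For $n\geq N$ this is the adjacent independent row (AIR) matrix of \cite{VRair}. Indeed, \cite[Algorithm 1]{VR} is \eqref{eq:air} with successive steps of the same kind grouped together. Its transpose appears in earlier work of Hollmann and Tolhuizen \cite{HT} on burst erasures.

Rows and columns are numbered from $0$. We need two properties:
\begin{itemize}
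\item[(P1)] $\mathbf{L}_{n\times N}^{\mathsf T}=\mathbf{L}_{N\times n}$.
\item[(P2)] The $(i,j)$ entry of $\mathbf{L}_{n\times N}$ is zero unless $i\equiv j$ modulo $\gcd(n,N)$.
\end{itemize}
The first holds because transposition exchanges the last two cases of \eqref{eq:air}. The second holds because each step of \eqref{eq:air} preserves the gcd and shifts one index by a multiple of it.

\subsection{Contributions}
The bounds and the code are those of \cite{VR}. The proof changes in the following ways.
\begin{itemize}
\item The lower bound in \cite{VR} uses an $m$-step submodularity chain, an induction on the window length, and a further lemma with cases according to $D\bmod(m+1)$. We replace all three by one comparison of slopes.
\item We verify the code directly, by bounding the difference of two row indices. This removes the extended message symbols, the auxiliary SUICP(SNI) and the eight-part count of interfering symbols in \cite{VR}. Through (P2), the residue class idea of \cite{VRpart} applies to the original code, so the case analysis of \cite{VRcap} is not needed.
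\item The only other ingredient is the known independence of adjacent rows of an AIR matrix. We prove it by a condensed form of the argument in \cite{HT}. No cited result is used as a step in any proof.
\end{itemize}

Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:code} verifies the code. Section~\ref{sec:cap} combines them and records when they meet. Section~\ref{sec:end} concludes.

\section{Lower Bound for SUICP(SCI) by Concavity}
\label{sec:lower}
This section bounds the rate of an arbitrary index code. We use the usual entropy set function of index coding \cite{BKL,ABKSW} and, as in \cite{MCJ}, average it over windows of consecutive messages. The concavity of such averages is familiar from stationary processes \cite[Sec.~4.2]{CT}; see \cite{JML} for cyclic windows. The observation here is that concavity already yields the whole bound.

Fix an index code and let the messages be independent and uniform. Take logarithms to base $|\mathcal{A}|$, so that $H(x_k)=1$. For a set $J$ of message indices, write $x_J=(x_j)_{j\in J}$ and
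\[
f(J)=H(c\mid x_{J^{\mathsf c}}).
\]
Then $f(\emptyset)=0$, and $f(J)$ is at most the rate of the code. For $k\notin J$ and $T=(J\cup\{k\})^{\mathsf c}$, expanding $I(c;x_k\mid x_T)$ in two ways gives
\begin{equation}
\label{eq:gain}
f(J\cup\{k\})-f(J)=1-H(x_k\mid c,x_T).
\end{equation}
This increment is nonnegative, so $f$ is monotone. It does not increase when $J$ grows, because $T$ then shrinks. It equals $1$ when $J\subseteq\mathcal{I}_k$, because $x_T$ then contains the side-information of $R_k$.

Define the window averages and their slopes by
\begin{align*}
\alpha_j&=\frac1K\sum_{k=0}^{K-1}f([k:k+j-1]), && j\in[0:K],\\
\delta_j&=\alpha_{j+1}-\alpha_j, && j\in[0:K-1].
\end{align*}

\begin{lemma}
\label{lem:slopes}
We have $1=\delta_0\geq\delta_1\geq\cdots\geq\delta_{K-1}$ and
\[
\delta_D+\delta_{D+1}+\cdots+\delta_{D+m}\geq 1.
\]
\end{lemma}
\begin{proof}
The slope $\delta_j$ is the average over $k$ of the increment \eqref{eq:gain} for $J=[k+1:k+j]$. This set is empty for $j=0$ and grows with $j$, which gives the first claim.

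For the second, take $J=[k+m+1:k+m+D]\subseteq\mathcal{I}_k$. Then
\[
f([k:k+m+D])\geq f(J\cup\{k\})=f(J)+1.
\]
Averaging over $k$ gives $\alpha_{D+m+1}\geq\alpha_D+1$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Under \eqref{eq:range}, every index code for SUICP(SCI), linear or not, has rate at least $1+\frac{D+m}{m+1}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:slopes}, $\delta_D$ is the largest of $m+1$ numbers whose sum is at least $1$. Hence $\delta_j\geq\frac{1}{m+1}$ for all $j\leq D$. The rate is therefore at least
\begin{align*}
\alpha_{D+m+1}&=\delta_0+\sum_{j=1}^{D-1}\delta_j+\sum_{j=D}^{D+m}\delta_j\\
&\geq 1+\frac{D-1}{m+1}+1=1+\frac{D+m}{m+1}.\qedhere
\end{align*}
\end{proof}

\begin{note}
The proof in \cite{VR} is written for linear codes. The statement for all codes also follows from \cite{MCJ}: revealing to each receiver the $U$ interfering messages behind it leaves a neighboring side-information problem, whose capacity is shown there to be $\frac{m+1}{D+2m+1}$. The case $U=0$ of Theorem~\ref{thm:lower} reproves that converse.
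\end{note}

\begin{note}
The assumption $D\geq1$, implicit in \cite[Theorem 1]{VR}, cannot be dropped. If $D=U=0$, the sum of all messages is an index code of rate $1$, which is below the stated bound when $m\geq1$.
\end{note}

\section{Vector Linear Index Codes for SUICP(SCI)}
\label{sec:code}
This section verifies the code of \cite{VR}. We describe it as sending each message along a run of consecutive rows of an AIR matrix. The runs of nearby messages overlap, as in the alignment scheme of \cite{MCJ}.

The following lemma is \cite[Theorem 2.6]{HT}; see also \cite{VRair}. Both ideas in its proof, repeating an identity block and passing to the dual, come from \cite{HT}.

\begin{lemma}
\label{lem:air}
Over every field $\mathbb{F}$, any $\min(n,N)$ cyclically consecutive rows of $\mathbf{L}_{n\times N}$ are linearly independent.
\end{lemma}
\begin{proof}
Call such a list of rows a \emph{window}, and use induction on $n+N$. If $n\leq N$, the matrix contains $\mathbf{I}_n$ and all its rows are independent.

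If $n\geq 2N$, the matrix is $\mathbf{I}_N$ on top of $\mathbf{L}_{(n-N)\times N}$, which itself begins with $\mathbf{I}_N$. A window starting in the top block consists of the $N$ unit vectors. Every other window is also a window of $\mathbf{L}_{(n-N)\times N}$, so induction applies.

If $N<n<2N$, put $r=n-N<N$ and $\mathbf{P}=\mathbf{L}_{r\times N}$. By \eqref{eq:air} and (P1),
\[
\mathbf{L}_{n\times N}=\begin{bmatrix}\mathbf{I}_N\\ \mathbf{P}\end{bmatrix},
\qquad
\mathbf{L}_{n\times r}=\begin{bmatrix}\mathbf{I}_r\\ \mathbf{P}^{\mathsf T}\end{bmatrix}.
\]
A linear relation among the rows of $\mathbf{L}_{n\times N}$ has coefficient vector $(-z\mathbf{P},z)$ for some $z\in\mathbb{F}^r$. If the relation involves only one window, this vector vanishes in $r$ cyclically consecutive positions. The same is then true of $(z,z\mathbf{P})=z\mathbf{L}_{n\times r}^{\mathsf T}$. So $z$ is orthogonal to a window of $\mathbf{L}_{n\times r}$, which is a basis of $\mathbb{F}^r$ by induction. Hence $z=0$.
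\end{proof}

\begin{definition}[\cite{VR}]
The set $\mathbf{S}_{K,D,U,m}$ consists of the integer pairs $(a,b)$ with $a\geq0$, $b\geq1$ and
\[
\gcd\bigl(bK,\,b(D+2m+1)+a\bigr)\geq b(U+2m+1).
\]
\end{definition}

\begin{theorem}
\label{thm:code}
Assume \eqref{eq:range}, let $(a,b)\in\mathbf{S}_{K,D,U,m}$, and put
\[
n=bK,\qquad N=b(D+2m+1)+a,\qquad t=b(m+1).
\]
Let $L_i$ be row $i$ of $\mathbf{L}_{n\times N}$, with $i$ read modulo $n$. Over any field $\mathbb{F}$, encode the messages $x_k=(x_{k,0},\ldots,x_{k,t-1})\in\mathbb{F}^t$ as
\begin{equation}
\label{eq:code}
c=\sum_{k=0}^{K-1}\sum_{s=0}^{t-1}x_{k,s}L_{bk+s}\in\mathbb{F}^N.
\end{equation}
Then every receiver of the SUICP(SCI) can recover its message. The rate is $\frac Nt=1+\frac{D+m+a/b}{m+1}$.
\end{theorem}
\begin{proof}
Let $g=\gcd(n,N)$. Fix a wanted symbol $x_{k,s}$, which is sent along row $i=bk+s$. Any other symbol unknown to $R_k$ is of the form $x_{k+d,s'}$ with $-m-U\leq d\leq m+D$, where either $|d|\geq m+1$, or $d=0$ and $s'\neq s$. It is sent along row $i+e$, where $e=bd+s'-s$. Since $|s'-s|<b(m+1)$, we have $e\neq0$ and
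\begin{equation}
\label{eq:offset}
-g\leq -b(U+2m+1)<e<b(D+2m+1).
\end{equation}

Receiver $R_k$ subtracts the known terms from $c$ and sets to zero all coordinates whose index is not congruent to $i$ modulo $g$. By (P2) and $g\mid n$, this leaves $L_{i+e}$ unchanged if $g\mid e$ and annihilates it otherwise. By \eqref{eq:offset}, no term with $e<0$ survives. What remains is $x_{k,s}L_i$ plus a combination of rows $L_{i+e}$ with
\[
0<e<b(D+2m+1)\leq\min(n,N).
\]
By Lemma~\ref{lem:air}, this vector determines $x_{k,s}$.
\end{proof}

\begin{note}
The code \eqref{eq:code} is that of \cite[Theorem 2]{VR}, with the symbols of each message renumbered. For $u\in[1:m+1]$ and $j\in[1:b]$, the symbol called $x_{k,(j-1)(m+1)+u}$ there multiplies row $(k+u-1)b+j-1$. It is our $x_{k,s}$ with $s=(u-1)b+j-1$.
\end{note}

\begin{corollary}
\label{cor:gap}
Under \eqref{eq:range}, one of the codes \eqref{eq:code} has a rate that exceeds the bound of Theorem~\ref{thm:lower} by exactly
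\[
\frac{K\bmod (D+2m+1)}{(m+1)\left\lfloor K/(D+2m+1)\right\rfloor}.
\]
\end{corollary}
\begin{proof}
Let $b\geq1$ and $a$ be the quotient and remainder of $K$ on division by $D+2m+1$. Then $N=K$, and $U\leq D$ gives $\gcd(bK,N)=K\geq b(U+2m+1)$. So Theorem~\ref{thm:code} applies.
\end{proof}

\begin{example}
Take $K=13$, $D=5$, $U=m=1$ and $(a,b)=(2,3)$, as in \cite[Example 2]{VR}. Then $n=39$, $N=26$, $t=6$ and $g=13\geq 12=b(U+2m+1)$, so $4\leq\beta\leq\frac{13}{3}$. The symbol $x_{5,0}$ is sent along row $15$. To recover it, $R_5$ keeps the two coordinates congruent to $15$ modulo $13$:
\begin{align*}
c_2&=x_{0,2}+x_{12,5}+x_{9,1}+x_{8,4},\\
c_{15}&=x_{5,0}+x_{4,3}+x_{9,1}+x_{8,4}.
\end{align*}
Since $\mathcal{I}_5=\{3\}\cup[7:11]$, the only unknown in $c_{15}-c_2$ is $x_{5,0}$.
\end{example}

\section{Broadcast Rate Bounds and Capacity in Special Cases}
\label{sec:cap}
We now put the two halves together.

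\begin{theorem}[Vaddi and Rajan \cite{VR}]
\label{thm:main}
Consider a SUICP(SCI) satisfying \eqref{eq:range}. For every $(a,b)\in\mathbf{S}_{K,D,U,m}$,
\[
1+\frac{D+m}{m+1}\;\leq\;\beta\;\leq\;1+\frac{D+m+\frac ab}{m+1}.
\]
The rate on the right is attained over every field by the $b(m+1)$-dimensional vector linear code \eqref{eq:code}.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the left inequality. Theorem~\ref{thm:code} gives the last assertion and, with $\mathbb{F}=\mathbb{F}_2$, the right inequality.
\end{proof}

Theorems 3 and 5 of \cite{VR} are obtained by choosing a pair in $\mathbf{S}_{K,D,U,m}$ with the least $a$. Theorem 4 of \cite{VR} is the following case.

\begin{corollary}
\label{cor:cap}
If \eqref{eq:range} holds and $\gcd(K,D+2m+1)\geq U+2m+1$, then
\[
C=\frac{m+1}{D+2m+1}.
\]
\end{corollary}
\begin{proof}
The pair $(0,1)$ lies in $\mathbf{S}_{K,D,U,m}$, and for it the two bounds of Theorem~\ref{thm:main} coincide.
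\end{proof}

\section{Conclusion}
\label{sec:end}
For all parameters satisfying \eqref{eq:range}, the bounds of \cite{VR} follow from the entropy identity \eqref{eq:gain}, the index inequality \eqref{eq:offset} and the independence of adjacent rows of an AIR matrix. The proof retains the encoding matrix, the message dimension and the free choice of field. It does not determine the broadcast rate when the two bounds differ.

\end{document}
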